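# The Number of Convex Factors of a Convex Multiplicative Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many positive convex functions are needed to write a given positive function $g$ of $n\ge2$ variables as their product. On $R^n$, a finite factorization exists if and only if $\log g$ is locally semiconvex, and then $3n$ factors suffice. More precisely, one log-convex factor and $3n-1$ further factors suffice, and $3n-1$ cannot be reduced for $\exp(-|x|^4)$. The Gaussian $\exp(-|x|^2)$ needs exactly $2n$ factors on $R^n$, although $n+1$ suffice on every ball. The lower bounds allow nonsmooth factors. We also show that the sum of a smooth convex function and a product of two affine functions may need $n+1$ factors on a ball.

**Key words.** convex multiplicative function, nonconvex minimization, semiconvex function, convex factorization, Gale's lemma.

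## 1. Introduction

Kuno and Konno [5] proposed a method for minimizing a product $f_1f_2$ of positive convex functions by a search over one auxiliary variable. They extended it to generalized convex multiplicative functions $f_0+f_1f_2$. A product of $p$ convex functions leads to a master problem with $p-1$ free parameters [6], so the number of factors measures the nonconvexity that these methods must overcome (see [4]).

In this literature the factors are part of the input. We ask the inverse question: *which functions are convex multiplicative, and how many factors do they need?*

The answer for differences is classical. By Hartman's theorem [3], a function on $R^n$ that is locally a difference of two convex functions is globally such a difference. Exponentiation gives the corresponding statement for quotients of log-convex functions, and Kurdyka and Spodzieja [7] found explicit convexifying multipliers for positive polynomials. For products, Zhao [12] studied when a given product of quadratic forms is convex. Zaffaroni [11] studied the related problem of representing a function as a sum of quasiconvex functions. We know of no earlier determination of the number of convex factors.

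Let $p$ be the least number of factors, and let $r$ be the least number when one additional log-convex factor is free. For $n\ge2$ and $\log g$ locally semiconvex, we obtain the worst-case values in Table I.

Table I. Worst-case number of convex factors

| Domain | Further assumption | $r$ | $p$ |
|---|---|---|---|
| compact convex set with interior | $\log g$ is locally semiconvex on a neighborhood of the set | $n$ | $n+1$ |
| $R^n$ | $\log g+c\lVert x\rVert^2$ is convex for one constant $c$ | $2n$ | $2n+1$ |
| $R^n$ | none | $3n-1$ | $3n-1$ or $3n$ |

The first row is elementary. The other two are the main results, and they show that Hartman's local-to-global principle fails for products of $n+1$ factors. Five of the six entries are exact. We have not decided between the two values in the last one.

In Section 2, we will treat factorization near a point and over a compact set. Section 3 deals with the whole space. Its key step is that sufficiently strong concavity of $\log g$ forces $n$ factors to be nonincreasing in each direction. In Section 4, we will show that the class $f_0+f_1f_2$ of [5] is not covered by any number of factors independent of $n$.

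## 2. Factorization near a Point and over a Compact Set

### 2.1. DEFINITIONS AND PRELIMINARIES

We assume $n\ge2$ throughout and write $|x|$ for the Euclidean norm. Let $g$ be a positive function on a convex set $X\subset R^n$ with nonempty interior. Let $p(g,X)$ be the least $p\ge1$ such that

$$g=f_1\cdots f_p\quad\text{on }X \tag{2.1}$$

with convex functions $f_i:X\to(0,\infty)$. Let $r(g,X)$ be the least $k\ge0$ such that

$$g=\exp(f_0)\,f_1\cdots f_k\quad\text{on }X \tag{2.2}$$

with $f_1,\dots,f_k$ as before and $f_0:X\to R$ convex. Both numbers are $\infty$ if no factorization exists. Since $\exp(f_0)$ is convex,

$$r(g,X)\le p(g,X)\le r(g,X)+1. \tag{2.3}$$

A function $u$ on an open set is *locally semiconvex* if each point has a convex neighborhood on which $u+c|x|^2$ is convex for some $c$. These are the lower-$C^2$ functions of Rockafellar [10]. Since convexity is a local property, one constant serves for any given compact convex subset. We call $g>0$ *admissible* if $\log g$ is locally semiconvex. Every positive $C^2$ function is admissible.

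LEMMA 2.1. *A finite product of positive convex functions on an open convex set is admissible.*

*Proof.* It suffices to consider one factor $f$. Near a given point, $f\ge m>0$ and $f$ has a Lipschitz constant $K$. On a smaller ball its mollifications $\tilde f$ satisfy

$$\nabla^2\log\tilde f\succeq-\nabla\tilde f\,\nabla\tilde f^{\,T}/\tilde f^{\,2}\succeq-(K/m)^2I.$$

In the limit, $\log f+\frac12(K/m)^2|x|^2$ is convex on that ball. □

Let $k\ge1$. We call a family $a_1,\dots,a_m\in R^n$ *$k$-deep* if every $x\ne0$ satisfies $a_j\cdot x>0$ for at least $k$ indices $j$. The following lemma is due to Gale [2]. The construction by the moment curve is standard (see [8]).

LEMMA 2.2. *A $k$-deep family has at least $n-1+2k$ members. The vectors*

$$a_j=(-1)^j(1,j,\dots,j^{n-1}),\qquad j=1,\dots,n-1+2k, \tag{2.4}$$

*form a $k$-deep family, and any $n$ of them are linearly independent.*

*Proof.* Choose $x\neq0$ orthogonal to $\min\{m,n-1\}$ members of the family. Then $x$ and $-x$ require $2k$ further members, which proves the first claim.

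For (2.4), independence follows from the Vandermonde determinant. We have $a_j\cdot x=(-1)^jq(j)$, where $q$ is the polynomial of degree less than $n$ with coefficient vector $x$. Suppose that at most $k-1$ of these numbers are positive, and delete their indices. Each deletion shortens a longest subsequence of alternating parity by at most two. Hence there remain indices $j_0<\dots<j_n$ of alternating parity at which $(-1)^jq(j)\le0$. In the divided difference identity

$$\sum_{s=0}^n\frac{q(j_s)}{\prod_{t\ne s}(j_s-j_t)}=0$$

the terms are then all nonnegative or all nonpositive. Thus $q$ has $n+1$ zeros and $x=0$. □

### 2.2. LOCAL FACTORIZATION

Apart from degenerate cases, the local number of factors can be read from a Hessian. Similar conditions on a subspace occur in the convex Darboux theorem [1].

THEOREM 2.3. *Let $g$ be positive and $C^2$ near $z$. Put $G=g^{1/p}$ and $H=\nabla^2G(z)$.*

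(i) *If (2.1) holds near $z$, then $H$ has at most $p-1$ negative eigenvalues.*

(ii) *If $H$ has at most $p-1$ nonpositive eigenvalues, then $g$ has a factorization (2.1) near $z$.*

*Proof.* (i) Let $\ell_i$ be an affine minorant of $f_i$ that is exact at $z$, and let $\xi_i=G(z)/f_i(z)$, so that $\prod\xi_i=1$. The equations $\xi_1\ell_1=\dots=\xi_p\ell_p$ define an affine subspace through $z$ of codimension at most $p-1$. On this subspace $G\ge\xi_1\ell_1$ near $z$, with equality at $z$. Hence $H$ is positive semidefinite along it.

(ii) Let $z=0$. Choose vectors $a_1,\dots,a_p$ with sum zero such that

$$M=H/G(0)+\frac1p\sum_i a_ia_i^T$$

is positive definite. For this it suffices to include among $a_1,\dots,a_{p-1}$ large multiples of orthonormal eigenvectors for the nonpositive eigenvalues. Put $f_i=G\exp(a_i\cdot x+\frac12x^TB_ix)$ with $B_i$ symmetric, and let $w=\nabla G(0)/G(0)$. Then

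$$\nabla^2f_i(0)/G(0)=H/G(0)+wa_i^T+a_iw^T+a_ia_i^T+B_i.$$

Choose $B_i$ so that this equals $M$. Then each $f_i$ is convex near $0$. Summation over $i$ gives $\sum B_i=0$, so $\prod f_i=g$. □

### 2.3. FACTORIZATION OVER A COMPACT SET

The next theorem is a multiplicative form of the familiar convexification by a quadratic term.

THEOREM 2.4. *Let $X$ be compact and let $g$ be admissible on a neighborhood of $X$. Then $r(g,X)\le n$ and $p(g,X)\le n+1$. Both bounds are attained by $\exp(-|x-z|^2)$ for any interior point $z$ of $X$.*

*Proof.* Let $X\subset[-R,R]^n$, and choose $c>0$ so that $\log g+c|x|^2$ is convex on $X$. Put $K=2cR+\sqrt{2c}$ and

$$f_0=\log g+c|x|^2+K\sum_i x_i,\qquad f_i=\exp(-cx_i^2-Kx_i),\quad i=1,\dots,n.$$

Each $f_i$ with $i\ge1$ is convex on $X$ because $(2cx_i+K)^2\ge2c$, and (2.2) holds. The last claim follows from Theorem 2.3 (i) at $z$ and from (2.3). □

The number $n+1$ can also be forced when there is no local obstruction. To see this we need two lemmas, the first of which is well known.

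LEMMA 2.5. *A product of positive nondecreasing convex functions on $[a,b]$ is convex. If the product is affine, then at most one factor is nonconstant.*

*Proof.* By induction and grouping, it suffices to consider two factors $h_1,h_2$. For $s<t$ and $0<\lambda<1$, their convexity gives

$$\begin{aligned}&\lambda(h_1h_2)(s)+(1-\lambda)(h_1h_2)(t)-(h_1h_2)(\lambda s+(1-\lambda)t)\\&\qquad\ge\lambda(1-\lambda)[h_1(t)-h_1(s)][h_2(t)-h_2(s)].\end{aligned}$$

Both claims follow. □

LEMMA 2.6. *Let (2.1) hold on the unit ball with $p\le n$. Then there is a unit vector $d$ such that every $f_i(td)$ is nondecreasing in $t\in[0,1]$.*

*Proof.* Let $b_i$ be a subgradient of $f_i$ at $0$. By Lemma 2.2 the vectors $-b_i$ are not 1-deep. Hence some unit vector $d$ satisfies $b_i\cdot d\ge0$ for all $i$. □

EXAMPLE 1. Let $g(x)=2-\exp(-|x|^2)$ on the unit ball. The Hessian of $\sqrt g$ is positive definite at $0$, and at $x\ne0$ it is positive definite on $x^\perp$. By Theorem 2.3, $g$ is a product of two convex functions near every point. However, $g$ is not convex on any radius. By Lemmas 2.5 and 2.6, it needs $n+1$ factors on the ball. □

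## 3. Factorization over the Whole Space

In this section $X=R^n$, and we write $p(g)$ and $r(g)$.

### 3.1. CONSTRUCTION OF THE FACTORS

Let $w$ be a primitive of $2+\sqrt{1+s^2}$ and let $h_\pm(s)=\exp(-s^2/2\pm w(s))$. Then

$$h_\pm''/h_\pm=(w'\mp s)^2-1\pm w''\ge2.$$

Thus for $c>0$ we have a factorization into $2n$ convex functions:

$$\exp(-c|x|^2)=\prod_{i=1}^n h_+(\sqrt c\,x_i)\,h_-(\sqrt c\,x_i). \tag{3.1}$$

THEOREM 3.1. *A positive function $g$ on $R^n$ is a finite product of positive convex functions if and only if it is admissible. In that case*

$$r(g)\le3n-1,\qquad p(g)\le3n.$$

*If $\log g+c|x|^2$ is convex on $R^n$ for some $c$, then $r(g)\le2n$ and $p(g)\le2n+1$.*

*Proof.* Necessity is Lemma 2.1, and the last claim follows from (3.1) and (2.3).

Let $g$ be admissible and $u=\log g$. Choose a positive nondecreasing function $\omega$ such that $u+\frac12\omega(R)|x|^2$ is convex on the ball $|x|\le R$ for each $R$. Let $a_1,\dots,a_{3n-1}$ be the vectors (2.4) with $k=n$. By Lemma 2.2 and compactness of the unit sphere, there are $\delta,\lambda>0$ such that

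- every $x$ satisfies $a_j\cdot x\ge\delta|x|$ for at least $n$ indices $j$;
- $\sum_{j\in S}a_ja_j^T\succeq\lambda I$ for every set $S$ of $n$ indices.

Take a smooth nonincreasing function $\kappa:R\to(0,1]$ with $\kappa(s)\le\lambda/[2\omega(s/\delta+2)]$ for $s\ge0$. Define

$$\nu(s)=\frac{\kappa(s)}{1+e^s},\qquad h(s)=\int_s^\infty\nu(\sigma)\,d\sigma,\qquad\varphi(s)=\int_0^s\frac{d\sigma}{h(\sigma)}.$$

Then $0<\varphi''=\nu/h^2\le(\varphi')^2$, so both $\varphi$ and $\exp(-\varphi)$ are convex. For $s\ge0$ we have $h(s)\le\kappa(s)e^{-s}$ and $\nu(s)\ge\kappa(s)e^{-s}/2$. Therefore

$$\varphi''(s)\ge\frac1{2\kappa(s)}\ge\frac{\omega(s/\delta+2)}{\lambda},\qquad s\ge0.$$

Hence $\Phi(x)=\sum_j\varphi(a_j\cdot x)$ satisfies $\nabla^2\Phi(x)\succeq\omega(|x|+2)I$.

On the unit ball about any point $z$ we thus have $\nabla^2\Phi\succeq\omega(|z|+1)I$, and $u+\Phi$ is convex there. It follows that $u+\Phi$ is convex on $R^n$. The identity

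$$g=\exp(u+\Phi)\prod_{j=1}^{3n-1}\exp(-\varphi(a_j\cdot x))$$

is the required factorization. □

### 3.2. PRIMITIVES ALONG A TUBE

Fix a unit vector $d$. Use orthonormal coordinates $x=(t,y)\in R\times R^{n-1}$ with $d=(1,0)$, and let

$$T=\{(t,y)\mid t\ge0,\ |y|\le1\}.$$

For a continuous function $v$, define its primitive

$$(Pv)(t,y)=\int_0^tv(s,y)\,ds.$$

The next two lemmas describe the primitive of $\log f$ for a convex factor $f$. Its increasing part is convex in all $n$ variables, while a decreasing factor contributes at most one direction of concavity.

LEMMA 3.2. *Let $v$ be continuous and quasiconvex on $T$, and let $c\ge\max_{|y|\le1}v(0,y)$. Then $P[(v-c)_+]$ is convex on $T$.*

*Proof.* Fix $L>0$. For $s\ge c$, the set $\{(t,y)\in T\mid t\le L,\ v(t,y)\le s\}$ is compact and convex, and it contains the base of $T$. It therefore has the form $\{0\le t\le\tau_s(y),\ |y|\le1\}$ with $\tau_s$ concave. By Fubini's theorem,

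$$P[(v-c)_+](t,y)=\int_c^\infty(t-\tau_s(y))_+\,ds,\qquad0\le t\le L.$$

Each integrand is convex in $(t,y)$, and $L$ is arbitrary. □

LEMMA 3.3. *Let $f$ be smooth, positive and convex, with $\partial f/\partial t<0$, near the segment from $(0,y)$ to $x=(t,y)$, where $t>0$. Put $v=\log f$. Then*

$$w^T\nabla^2(Pv)(x)\,w\ge0\quad\text{whenever}\quad w\cdot\nabla v(x)=0.$$

*Proof.* Write $w=(\sigma,\eta)$, and for $0\le s\le t$ put

$$a(s)=v_t(s,y)<0,\qquad b(s)=\eta\cdot\nabla_yv(s,y),\qquad c(s)=\eta^T\nabla^2_yv(s,y)\,\eta.$$

The matrix $\nabla^2v=\nabla^2f/f-\nabla v\nabla v^T$ is positive semidefinite on $(\nabla v)^\perp$. At the point $(s,y)$ this subspace contains $(-b/a,\eta)$. Hence

$$0\le c-\frac{2bb'}a+\frac{b^2a'}{a^2}=c-\Big(\frac{b^2}a\Big)'. \tag{3.2}$$

The assumption on $w$ gives $\sigma=-b(t)/a(t)$. Integrating (3.2), we obtain

$$\begin{aligned}w^T\nabla^2(Pv)(x)\,w&=\sigma^2a(t)+2\sigma b(t)+\int_0^tc(s)\,ds\\&=-\frac{b(t)^2}{a(t)}+\int_0^tc(s)\,ds\ \ge\ -\frac{b(0)^2}{a(0)}\ \ge\ 0.\qquad\square\end{aligned}$$

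We say that $f$ is *nonincreasing along $d$* if $f(x+td)\le f(x)$ for all $x\in R^n$ and $t\ge0$. It is *constant along $d$* if equality always holds. For $L\ge2$, let $B_L\subset T$ be the closed unit ball about $(L,0)$.

THEOREM 3.4. *Let (2.2) hold on $R^n$ with $u=\log g$ of class $C^2$. Suppose that*

$$\nabla^2(Pu)\preceq-\mu(L)I\quad\text{on }B_L \tag{3.3}$$

*for all large $L$.*

(i) *If $\mu(L)\to\infty$, then at least $n$ of $f_1,\dots,f_k$ are nonincreasing along $d$.*

(ii) *If $\mu(L)/L\to\infty$, then at least $n$ of them are nonincreasing along $d$ and not constant along $d$.*

*Proof.* Put $v_i=\log f_i$ for $i\ge1$. Let $D$ be the set of indices having the property asserted in the case at hand, and assume that $|D|\le n-1$.

Let $A$ be the set of $i\ge1$ for which $f_i$ is not nonincreasing along $d$. Such an $f_i$ has a subgradient $b$ with $b\cdot d>0$. Hence $v_i\to\infty$ uniformly in $T$ as $t\to\infty$. Let $\ell$ be an affine minorant of $f_0$. The convex function $v_0=f_0-\ell+t$ also tends to infinity uniformly in $T$. Put

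$$\bar u=u-\ell+t=\sum_{i=0}^kv_i.$$

The Hessians of $P\bar u$ and $Pu$ differ by a constant matrix.

For $i\in A\cup\{0\}$, let $c_i$ be the maximum of $v_i$ on the base of $T$, and write

$$v_i=c_i+(v_i-c_i)_+-(c_i-v_i)_+.$$

The first two terms have convex primitives by Lemma 3.2. The last term has compact support in $T$, so its primitive is bounded.

In case (i), every index belongs to $A\cup\{0\}\cup D$. In case (ii), the remaining $v_i$ are constant along $d$, and hence bounded on $T$. Thus in both cases

$$P\bar u=C+\sum_{i\in D}Pv_i+E\quad\text{on }T, \tag{3.4}$$

where $C$ is convex and continuous. The maximum of $|E|$ on $B_L$ is $O(1)$ in case (i) and $O(L)$ in case (ii). Therefore

$$\beta(L):=1+\max_{B_L}|E|=o(\mu(L)). \tag{3.5}$$

Fix a large $L$. For $i\in D$, mollify $f_i$ and subtract a small positive multiple of $t$. The resulting function $\tilde f_i$ is smooth and convex, and $\partial\tilde f_i/\partial t<0$. If the approximation is close enough, $\tilde f_i$ is positive near $T\cap\{t\le L+1\}$. Moreover, with $\tilde v_i=\log\tilde f_i$, (3.4) becomes

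$$P\bar u=C+\sum_{i\in D}P\tilde v_i+\tilde E,\qquad|\tilde E|\le\beta(L)\quad\text{on }B_L.$$

We now use the touching argument familiar from viscosity solutions. Define the $C^2$ function

$$S=P\bar u-\sum_{i\in D}P\tilde v_i+3\beta(L)\,|x-(L,0)|^2.$$

The difference $S-C$ is at most $\beta(L)$ at the center of $B_L$ and at least $2\beta(L)$ on its boundary. It therefore attains its minimum at an interior point $x^*$. Since $C$ has an affine minorant that is exact at $x^*$, it follows that $\nabla^2S(x^*)\succeq0$.

As $|D|\le n-1$, some unit vector $w$ is orthogonal to $\nabla\tilde v_i(x^*)$ for all $i\in D$. By Lemma 3.3 and (3.3),

$$0\le w^T\nabla^2S(x^*)\,w\le-\mu(L)+O(1)+6\beta(L).$$

This contradicts (3.5) for large $L$. □

### 3.3. LOWER BOUNDS

We can now complete the last two rows of Table I.

THEOREM 3.5. *On $R^n$ the following hold.*

(i) *If $g=\exp(-|x|^4)$, then $r(g)=3n-1$. In particular, $p(g)\ge3n-1$.*

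(ii) *If $g=\exp(-|x|^2)$, then $r(g)=p(g)=2n$.*

(iii) *If $g=\exp(-|x|^2+\psi)$, where $\psi\not\equiv0$ is a $C^2$ function with compact support, then $r(g)=2n$ and $p(g)=2n+1$.*

*Proof.* The upper bounds follow from Theorem 3.1 and (3.1). For the lower bounds, consider any factorization (2.2). We may absorb constant factors into $\exp(f_0)$ and assume that none of $f_1,\dots,f_k$ is constant.

(i) For every unit vector $d$,

$$Pu=-\Big(\frac{t^5}5+\frac23t^3|y|^2+t|y|^4\Big).$$

On $B_L$ its Hessian is $-L^3\operatorname{diag}(4,\frac43,\dots,\frac43)+O(L^2)$. Thus Theorem 3.4 (ii) applies with $\mu(L)=L^3$.

Let $K_i$ be the convex hull of all subgradients of $f_i$, and fix $b_i$ in the relative interior of $K_i$. Suppose that $f_i$ is nonincreasing and not constant along $d$. Then the linear function $b\mapsto b\cdot d$ is nonpositive on $K_i$ and does not vanish identically there. Hence $b_i\cdot d<0$.

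This holds for at least $n$ indices, whatever $d$ is. The family $-b_1,\dots,-b_k$ is therefore $n$-deep, and Lemma 2.2 gives $k\ge3n-1$.

(ii) Here $Pu=-(t^3/3+t|y|^2)$, whose Hessian on $B_L$ is $-2LI+O(1)$. Thus Theorem 3.4 (i) applies for every $d$.

Choose a nonzero subgradient $b_i$ of each $f_i$, and call $d$ *generic* if $b_i\cdot d\ne0$ for all $i$. For generic $d$, at least $n$ factors are nonincreasing along $d$, and they have $b_i\cdot d<0$. At least $n$ factors are nonincreasing along $-d$, and they have $b_i\cdot d>0$. Hence $k\ge2n$.

(iii) The Hessian of $P\psi$ is bounded, so the argument of (ii) again gives $k\ge2n$. Suppose that $p(g)\le2n$. Then we may take $k=2n$ and $f_0$ constant.

The count in (ii) is now tight. Thus each $f_i$ is nonincreasing along every generic $d$ with $b_i\cdot d<0$. By continuity it is nonincreasing along every $d$ with $b_i\cdot d\le0$. In particular it is constant along all directions orthogonal to $b_i$. Since $n\ge2$, every summand of

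$$\psi=f_0+\sum_{i=1}^{2n}\log f_i+\sum_{j=1}^nx_j^2$$

is invariant under some nonzero translation.

As usual for sums of ridge functions [9], it follows that $\psi$ is annihilated by a finite product of the commuting operators $v\mapsto v(\cdot+z)-v$ with $z\ne0$. Each of these operators preserves compact support. Each is also injective on functions with compact support, because such a function cannot be periodic unless it is zero. Hence $\psi\equiv0$, a contradiction. □

## 4. Generalized Convex Multiplicative Functions

The method of [5] handles $f_0+f_1f_2$ with one auxiliary variable, just as it handles $f_1f_2$. One might expect such a function to be a product of a few convex functions. We show that it can attain the worst case of Theorem 2.4.

### 4.1. A DEGENERATE PLANAR FUNCTION

The function $\tau-y^2$ is increasing and affine along the line $y=0$. Nevertheless its factors cannot all be nondecreasing on that line.

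LEMMA 4.1. *Let $0<\tau_-<\tau_+$. Suppose that $\tau-y^2=\prod_{i=1}^pf_i(\tau,y)$ near the segment $[\tau_-,\tau_+]\times\{0\}$ in $R^2$, with all $f_i$ positive and convex. Then some $f_i(\cdot,0)$ fails to be nondecreasing on $[\tau_-,\tau_+]$.*

*Proof.* Assume the contrary. By Lemma 2.5, after renumbering and rescaling,

$$f_1(\tau,0)=\tau,\qquad f_i(\tau,0)=1\quad(i\ge2)$$

on $[\tau_-,\tau_+]$. Put $\tau_0=(\tau_-+\tau_+)/2$. Affine minorants that are exact at $(\tau_0,0)$ have the form $\ell_1=\tau+\beta_1y$ and $\ell_i=1+\beta_iy$ for $i\ge2$.

For small $|y|$, the function $\tau-y^2-\prod\ell_i$ is nonnegative, and it vanishes at $y=0$. Differentiation in $y$ gives $\beta_1+\tau\sum_{i\ge2}\beta_i=0$ for all $\tau$ in the interval. Hence $\beta_1=\sum_{i\ge2}\beta_i=0$, and

$$\prod_i\ell_i=\tau\,(1-By^2+O(|y|^3)),\qquad B=\tfrac12\sum_i\beta_i^2.$$

The functions $F_i=f_i-\ell_i$ are nonnegative and convex, and

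$$\prod_i(1+F_i/\ell_i)=1+(B-1/\tau)y^2+O(|y|^3).$$

Therefore $0\le F_i\le Ky^2$ for some constant $K$ and all small $|y|$. Expanding the product, we get

$$\frac{F_1}\tau+\sum_{i\ge2}F_i=\Big(B-\frac1\tau\Big)y^2+O(|y|^3). \tag{4.1}$$

The $F_i$ need not have second derivatives, so we average over scales. Choose a sequence $\epsilon\to0$ along which the bounded quantities

$$\frac1{\log(1/\epsilon)}\int_{\epsilon^2}^{\epsilon}F_i(\tau,y)\,\frac{dy}{y^3}$$

converge for every $i$ and every $\tau\in\{\tau_-,\tau_0,\tau_+\}$. Denote the limits by $c_i(\tau)\ge0$. At these three points (4.1) gives

$$\frac{c_1(\tau)}\tau+\sum_{i\ge2}c_i(\tau)=B-\frac1\tau. \tag{4.2}$$

Let $\alpha_\pm>0$ satisfy $\alpha_-+\alpha_+=2$. By convexity,

$$2F_i(\tau_0,y)\le F_i(\tau_-,\alpha_-y)+F_i(\tau_+,\alpha_+y).$$

Multiplying both limits of the above integral by $\alpha$ changes it by at most $2K|\log\alpha|$. Averaging and a change of variable thus yield

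$$2c_i(\tau_0)\le\alpha_-^2c_i(\tau_-)+\alpha_+^2c_i(\tau_+). \tag{4.3}$$

For $i\ge2$, take $\alpha_\pm=1$. For $i=1$, we can take $\alpha_\pm\le\sqrt{\tau_0/\tau_\pm}$, because the sum of these two square roots is at least $2$. Then (4.3) gives

$$\frac{2c_1(\tau_0)}{\tau_0}\le\frac{c_1(\tau_-)}{\tau_-}+\frac{c_1(\tau_+)}{\tau_+}.$$

Adding the inequalities and using (4.2), we obtain $2/\tau_0\ge1/\tau_-+1/\tau_+$. This contradicts the strict convexity of $1/\tau$. □

### 4.2. A GENERALIZED MULTIPLICATIVE FUNCTION THAT NEEDS $n+1$ FACTORS

Let $\chi$ be a smooth positive nondecreasing convex function on $[0,\infty)$ that is constant near $0$ and equals $t$ for $t\ge1/2$. A narrow symmetric mollification of $\max\{t,1/4\}$ has these properties. Write $x=(x',x_n)$ and define

$$g(x)=\chi(|x'|)+(2+x_n)(2-x_n). \tag{4.4}$$

The first term is smooth and convex, and the two affine factors are positive on the unit ball. The Hessian of $g$ has exactly one negative eigenvalue at every point.

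THEOREM 4.2. *On the closed unit ball $X$, the function (4.4) satisfies $p(g,X)=n+1$.*

*Proof.* The upper bound is Theorem 2.4. Suppose that (2.1) holds with $p\le n$. By Lemma 2.6, there is a unit vector $d$ such that all factors are nondecreasing on the radius from $0$ to $d$. By Lemma 2.5, $g(td)$ is convex in $t\in[0,1]$. For small $t$ we have $g(td)=g(0)-d_n^2t^2$, so $d_n=0$.

Restrict the factors to the plane $x=(\tau-4)d+(0,\dots,0,y)$. Near the segment $4.6\le\tau\le4.9$, $y=0$, we have $g=\tau-y^2$. All factors are nondecreasing on this segment, which contradicts Lemma 4.1. □

## References

1. Ekeland, I. and L. Nirenberg (2002), 'A Convex Darboux Theorem', *Methods and Applications of Analysis* **9**, 329–344.
2. Gale, D. (1956), 'Neighboring Vertices on a Convex Polyhedron', in H. W. Kuhn and A. W. Tucker (eds.), *Linear Inequalities and Related Systems*, Princeton University Press, 255–263.
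3. Hartman, P. (1959), 'On Functions Representable as a Difference of Convex Functions', *Pacific J. of Mathematics* **9**, 707–713.
4. Konno, H., P. T. Thach, and H. Tuy (1997), *Optimization on Low Rank Nonconvex Structures*, Kluwer.
5. Kuno, T. and H. Konno (1991), 'A Parametric Successive Underestimation Method for Convex Multiplicative Programming Problems', *J. of Global Optimization* **1**, 267–285.
6. Kuno, T., Y. Yajima, and H. Konno (1993), 'An Outer Approximation Method for Minimizing the Product of Several Convex Functions on a Convex Set', *J. of Global Optimization* **3**, 325–335.
7. Kurdyka, K. and S. Spodzieja (2015), 'Convexifying Positive Polynomials and Sums of Squares Approximation', *SIAM J. on Optimization* **25**, 2512–2536.
8. Matoušek, J. (2003), *Using the Borsuk–Ulam Theorem*, Springer-Verlag.
9. Pinkus, A. (2015), *Ridge Functions*, Cambridge University Press.
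10. Rockafellar, R. T. (1982), 'Favorable Classes of Lipschitz Continuous Functions in Subgradient Optimization', in E. Nurminski (ed.), *Progress in Nondifferentiable Optimization*, IIASA.
11. Zaffaroni, A. (2004), 'Is Every Radiant Function the Sum of Quasiconvex Functions?', *Mathematical Methods of Operations Research* **59**, 221–233.
12. Zhao, Y.-B. (2010), 'Convexity Conditions and the Legendre–Fenchel Transform for the Product of Finitely Many Positive Definite Quadratic Forms', *Applied Mathematics and Optimization* **62**, 411–434.
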